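# Distribution Learning Has No First-Order and No Packing-Based Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Lechner and Ben-David proved that the learnability of classes of discrete distributions cannot be characterized by a countable set of formulas that have finite evidence. We strengthen this theorem in two ways. Both results apply to scale-sensitive characterizations, and both use only finitely supported distributions over the natural numbers.

First, we remove the evidence requirement. No dimension defined by first-order conditions characterizes realizable or 3-agnostic learnability, even if the conditions use alternating quantifiers, expectations and arbitrary numerical functions. Second, for realizable learning, we rule out arbitrary conditions whose evidence is a packing. The packing may have unbounded or infinite size. The reason is a class that is unlearnable at every nontrivial accuracy, although in each of its $\sigma$-separated subclasses the target can be identified exactly from $O(1/\sigma)$ samples.

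Both results are sharp. Characterizations do exist if the order of three quantifiers is changed, or if evidence for sample complexity $d$ need only be $\Theta(1/d)$-separated.

## 1 Introduction

A class of binary classifiers is PAC learnable exactly when its VC-dimension is finite [BEHW89]. For bounded real-valued functions, agnostic learnability is governed by a family of dimensions, one for each scale [ABCH97]. Diakonikolas [Dia16, Open Problem 1.5.1] asked for a comparable complexity measure for learning distributions in total variation distance.

Lechner and Ben-David [LB23] gave a negative answer for dimensions that do not depend on a scale. Their qualitative theorem excludes every *finitary characterization*. This is a countable set of formulas, each certified by a finite subclass, whose conjunction expresses unlearnability. Their proof hides the certificates at smaller and smaller scales, so it does not address scale-sensitive dimensions. They later proved an impossibility theorem for scale-sensitive combinatorial characterizations as well [LB26].[^1] Hanneke et al. [HMPSW26] obtain related results for learning with multiple correct answers.

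Over a countable domain, finite evidence is not in itself an obstacle to a scale-sensitive characterization. The sample complexity of a class is the supremum of the sample complexities of its finite subclasses (Lemma 11). In the discrete setting of [LB23], the question is therefore which kinds of conditions can detect unlearnability. Dimensions with certificates of bounded size are only one kind. First-order conditions, as considered in [BHMSY19], need not have certificates at all. The dimension that characterizes multiclass learning has certificates of unbounded size [BCDMY22]. We prove impossibility theorems in both of these directions.

[^1]: We know [LB26] only through its abstract and do not compare definitions with it line by line. We claim no priority for the conclusion that a scale parameter alone does not rescue combinatorial dimensions. Our contribution is the treatment of conditions without evidence and of evidence of unbounded size over a countable domain, together with the matching limits.

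### 1.1 Notions of characterization and results

A scale-sensitive dimension declares a class unlearnable when there is a scale at which the dimension exceeds every bound. We call a condition of the form $\exists b\,\forall c\ \alpha_{b,c}$ a *criterion*. We allow a characterization to be any countable conjunction of criteria, and we consider two types.

1. **First-order criteria.** Each $\alpha_{b,c}$ may quantify over members of the class and over domain points, take expectations, and apply arbitrary functions to the resulting numbers. It need not be monotone in the class. No characterization of this type exists, in the realizable or in the 3-agnostic case (Theorem 1).
2. **Criteria with sparse evidence.** Each $\alpha_{b,c}$ is an arbitrary property certified by a subclass of any size. The only restriction is that the subclass has boundedly many members in each set of diameter $\sigma_b$. This includes all certificates of bounded size and all $\sigma_b$-packings. No characterization of realizable learning of this type exists (Theorem 2).

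The second construction also shows that reducing estimation to identification within a packing, as in Fano's method, can fail completely. For one unlearnable class, this reduction never gives a lower bound beyond $O(1/\epsilon)$ at constant confidence (Theorem 3).

### 1.2 Paper outline

Section 2 fixes the learning model. Section 3 defines the two types of criteria and proves a general obstruction for each. Section 4 gives the constructions and the main theorems, and treats polynomial sample complexity. Section 5 shows that the theorems are sharp, and Section 6 discusses what remains open. Routine proofs are in the appendix.

## 2 Setup

### 2.1 Learning model

The domain is a countably infinite set, which we identify with $\mathbb N$. Let $\Delta$ be the set of distributions over it. We write $\delta_x$ for a point mass and $U_A$ for the uniform distribution on a finite set $A$. The *overlap* of $p,q\in\Delta$ is
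$$\sum_x\min\{p(x),q(x)\}=1-TV(p,q).$$
A class is *$\sigma$-separated* if distinct members are at distance greater than $\sigma$.

**Definition 1.** Let $\mathcal Q\subseteq\Delta$ and $\epsilon,\delta\in(0,1)$.

- $m_{\mathcal Q}(\epsilon,\delta)$ is the least $m$ for which some $\mathcal A:\mathbb N^m\to\Delta$ satisfies $\Pr_{S\sim q^m}[TV(\mathcal A(S),q)>\epsilon]\le\delta$ for all $q\in\mathcal Q$.
- $m^{ag}_{\mathcal Q}(\epsilon,\delta)$ is the least $m$ for which some $\mathcal A:\mathbb N^m\to\Delta$ satisfies, for all $p\in\Delta$,
$$\Pr_{S\sim p^m}\Big[TV(\mathcal A(S),p)>3\inf_{q\in\mathcal Q}TV(p,q)+\epsilon\Big]\le\delta .$$

The value is $\infty$ if no such $m$ exists. The class is *learnable* if $m_{\mathcal Q}$ is always finite, and *3-agnostically learnable* if $m^{ag}_{\mathcal Q}$ is always finite. It is *totally unlearnable* if $m_{\mathcal Q}(\epsilon,\delta)=\infty$ for all $\epsilon,\delta\in(0,1)$.

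Clearly $m_{\mathcal Q}\le m^{ag}_{\mathcal Q}$. We call a class *plain* if its members are finitely supported and have rational probabilities.

### 2.2 Some tools

**Definition 2.** Let $j\ge2$. A finite class $H$ is *$j$-hard* if, for $q$ uniform in $H$ and $S\sim q^j$, every learner satisfies
$$\Pr[TV(\mathcal A(S),q)\le 1-1/j]\le 1/j .$$

By averaging, the same bound then holds for randomized learners. For an integer $k\ge1$, the *$k$-dilution* of $q$ is $(1-\frac1k)\delta_0+\frac1kq$. This operation is taken from [LB23]. It divides all distances by $k$.

**Lemma 1.** If $q_1,\dots,q_{2j}$ have pairwise overlaps at most $1/(2j^2)$, then no distribution is within distance $1-1/j$ of all of them.

**Lemma 2.** Suppose $H_j$ is $j$-hard for every $j$ in an infinite set $J$. A class containing all these $H_j$ is totally unlearnable. For each fixed $k$, a class containing all their $k$-dilutions is not learnable.

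Both lemmas are proved in the appendix. We also use the Baire category theorem, the compactness and Löwenheim–Skolem theorems, and the following published facts.

- **Minimum distance estimation** [DL01, Chapters 4 and 6]. If the Yatracos sets $\{x:p(x)>q(x)\}$, for $p,q\in\mathcal Q$, have finite VC-dimension, then $\mathcal Q$ is 3-agnostically learnable.
- **Hall's theorem** [Hal48]. A possibly infinite indexed family of finite sets has distinct representatives if, for every finite $s$, any $s$ of the sets cover at least $s$ points.
- **Ehrenfeucht–Fraïssé theorem** [Lib04, Chapter 3]. In a finite relational language, agreement on all sentences of quantifier rank at most $R$ is an equivalence relation $\equiv_R$ with finitely many classes. Each class is defined by one sentence. Two structures are $\equiv_R$-equivalent exactly when Duplicator wins the following game. In each of $R$ rounds, Spoiler picks an element of one structure and Duplicator picks an element of the other. Duplicator wins if the chosen pairs form a partial isomorphism.

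## 3 Notions of scale-sensitive characterization

**Definition 3.** A *criterion* is an array $\Phi=(\alpha_{b,c})_{b,c\ge1}$ of properties of classes. A class *satisfies* $\Phi$ if there is a $b$ such that it has $\alpha_{b,c}$ for every $c$. A countable set $W$ of criteria *characterizes* a notion of learnability if the unlearnable classes are exactly those that satisfy every member of $W$.

Suppose $d_\gamma$ is a scale-sensitive dimension that, as usual, does not decrease when $\gamma$ decreases. Then "$d_\gamma(\mathcal Q)=\infty$ for some $\gamma$" is the single criterion in which $\alpha_{b,c}$ says $d_{1/b}(\mathcal Q)\ge c$.

### 3.1 First-order criteria

We use variables $p,q,\dots$ for members of the class and $x,y,\dots$ for domain points.

**Definition 4.** *Terms* take values in $[-\infty,\infty]$ and are generated as follows.

1. $q(x)$, $\mathbf 1[x=y]$ and $\mathbf 1[p=q]$ are terms of depth $0$.
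2. Let $(t_i)$ be a family of terms of depth at most $r$, with finitely many free variables in total. The family may be infinite. For any function $f$, the expression $f((t_i)_i)$ is a term of depth at most $r$.
3. If $t$ has depth at most $r$, then $\sup_{q\in\mathcal Q}t$, $\ \sup_x t$ and $\mathbb E_{x\sim q}|t|$ are terms of depth at most $r+1$.

A property is *first-order* if it has the form "$t>0$" for a term $t$ without free variables. A criterion is first-order if all its properties are.

Rule 2 provides Boolean operations and quantification over numbers. Rule 3 provides quantification over members and points. Domain points carry no order or arithmetic, which reflects the invariance of learnability under renaming of the domain.

**Examples.**

1. The Yatracos sets shatter $d$ points, or the mass functions $\gamma$-shatter $d$ points.
2. There are $d$ members at pairwise distance greater than $\gamma$. Here $TV(p,q)=\mathbb E_{x\sim p}(1-q(x)/p(x))_+$ is a term, as are the Hellinger distance and the KL divergence.
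3. For every member $q$, a sample of size $d$ from $q$ is, with probability at least $1/2$, at least as likely under some member that is $\gamma$-far from $q$. This property can be lost when members are added, so it has no evidence in the sense of [LB23].

Our obstruction for first-order criteria is a standard category argument (compare [Kec95, §23.A]).

**Lemma 3.** Let a countable set $I$ be partitioned into finitely or infinitely many infinite *rows* $I_1,I_2,\dots$. Let $\mathcal Q(z)$, for $z\in\{0,1\}^I$, be classes such that each first-order property of $\mathcal Q(z)$ depends on only finitely many coordinates of $z$. For each row $k$, let $\Phi_k$ be a first-order criterion that $\mathcal Q(z)$ satisfies whenever row $k$ of $z$ has infinitely many ones.

Then there is a $z$ with finitely many ones in each row such that $\mathcal Q(z)$ satisfies every $\Phi_k$.

*Proof.* Each first-order property defines a clopen set of $z$'s. Hence $Z_k=\{z:\mathcal Q(z)\text{ satisfies }\Phi_k\}$ is a countable union of closed sets.

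We fix $z$ in stages. Before stage $k$, rows $1,\dots,k-1$ and finitely many other coordinates have been fixed. In the compact space of all completions, those with infinitely many ones in row $k$ form a dense $G_\delta$ set. This set is contained in $Z_k$. By Baire's theorem, one of the closed sets that make up $Z_k$ has nonempty interior in the space of completions. We can therefore fix finitely many more coordinates so that every completion lies in $Z_k$. We end the stage by filling the rest of row $k$ with zeros. The resulting $z$ is as required. ∎

### 3.2 Criteria with sparse evidence

**Definition 5.** A class is *$(\sigma,n)$-sparse* if each of its subsets of diameter at most $\sigma$ has at most $n$ members. A property $\alpha$ has *$(\sigma,n)$-sparse evidence* if every class with $\alpha$ contains a $(\sigma,n)$-sparse subclass $F$ such that all classes containing $F$ have $\alpha$.

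A criterion has *sparse evidence* if there are numbers $\sigma_b>0$ and integers $n_{b,c}\ge1$ such that each $\alpha_{b,c}$ has $(\sigma_b,n_{b,c})$-sparse evidence.

The subclass $F$ may be infinite. The properties need not be definable, or even invariant under renaming of the domain. Note that a property with evidence passes to superclasses.

**Examples.**

1. Any dimension for which $d_\gamma\ge d$ is certified by at most $n(\gamma,d)$ members, for an arbitrary function $n$. This covers shattering dimensions, packing numbers and Assouad hypercubes.
2. The following analogue of the pseudo-cubes of [BCDMY22]: the class contains a finite nonempty $\gamma$-separated subclass that has the property in Example 3 of Section 3.1.
3. The class has a $\gamma$-separated subclass whose members cannot be identified from $d$ samples.

**Lemma 4.** Let $B_2,B_3,\dots$ be disjoint finite classes. Let $\Phi$ be a criterion with sparse evidence that is satisfied by $\bigcup_{j\in J}B_j$ for every infinite $J$. Then there are $\sigma>0$ and $F\subseteq\bigcup_jB_j$ such that $F$ satisfies $\Phi$ and each $F\cap B_j$ is $(\sigma,j)$-sparse.

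*Proof.* For $t<t'$, put $\mathcal Q_{t,t'}=\bigcup\{B_j:j\le t\text{ or }j\ge t'\}$. We claim that for some $b$ and $t$, the class $\mathcal Q_{t,t'}$ has $\alpha_{b,c}$ for all $c$ and all $t'>t$.

Suppose not. Start with $t_1=2$. For $b=1,2,\dots$, choose $c_b$ and $t_{b+1}>t_b$ such that $\mathcal Q_{t_b,t_{b+1}}$ lacks $\alpha_{b,c_b}$. The class $\bigcup_iB_{t_i}$ is contained in every $\mathcal Q_{t_b,t_{b+1}}$, so it lacks every $\alpha_{b,c_b}$. It therefore does not satisfy $\Phi$, a contradiction.

Fix $b$ and $t$ as in the claim. Put $t'_c=t+n_{b,1}+\dots+n_{b,c}$. Let $F_c\subseteq\mathcal Q_{t,t'_c}$ be $(\sigma_b,n_{b,c})$-sparse evidence for $\alpha_{b,c}$. Then $F=\bigcup_cF_c$ satisfies $\Phi$.

For $j>t$, the class $B_j$ meets $F_c$ only if $t'_c\le j$. The numbers $n_{b,c}$ for these $c$ sum to at most $j$, so $F\cap B_j$ is $(\sigma_b,j)$-sparse. To cover $j\le t$ as well, choose $\sigma\le\sigma_b$ smaller than all nonzero distances in the finite class $\bigcup_{j\le t}B_j$. ∎

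### 3.3 Comparing the notions

Both notions extend the finitary characterizations of [LB23]. There are only countably many finite plain classes. On plain classes, a property with finite evidence is therefore equivalent to "$F_b\subseteq\mathcal Q$ for some $b$", for a list $(F_b)$ of finite classes. This is a criterion with sparse evidence. If the property is invariant under renaming of the domain, it is also equivalent to "$\mathcal Q$ contains a copy of some $F_b$", which is a first-order criterion.

So a finitary characterization has the form $\forall\exists$ over properties with evidence of bounded size. We allow the form $\forall\exists\forall$, over either of two much larger families of properties.

## 4 Impossibility of characterizing distribution learning

We now state the main results. In Theorems 1 and 2, the hypotheses are needed only for plain classes, and the classes produced are plain.

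**Theorem 1.** No countable set of first-order criteria characterizes learnability or 3-agnostic learnability. More precisely:

1. If every unlearnable class satisfies all of the first-order criteria $\Phi_1,\Phi_2,\dots$, then so does some 3-agnostically learnable class.
2. If every totally unlearnable class satisfies a first-order criterion $\Phi$, then so does a class with $m^{ag}(\epsilon,\delta)\le C\ln(2/\delta)$ for some constant $C$ and all $\epsilon,\delta$.

**Theorem 2.** No countable set of criteria with sparse evidence characterizes learnability. More precisely:

1. If $\Phi_1,\Phi_2,\dots$ have sparse evidence and every unlearnable class satisfies all of them, then so does some learnable class.
2. If $\Phi$ has sparse evidence and every totally unlearnable class satisfies it, then so does a class with $m(\epsilon,\delta)\le C\ln(2/\delta)/\epsilon$ for some constant $C$ and all $\epsilon,\delta$.

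**Theorem 3.** There is a plain, totally unlearnable class $\mathcal Q^*$ with the following property. For all $\sigma,\delta\in(0,1)$ and every $\sigma$-separated $F\subseteq\mathcal Q^*$, some learner identifies each target in $F$ exactly, with probability at least $1-\delta$, from $\lceil\frac4\sigma\ln\frac1\delta\rceil$ samples.

### 4.1 Hard classes with easy twins

For Theorem 1 we build hard classes in which all small subclasses are nearly disjoint. The support size must stay fixed while the meaning of "small" grows. This lets us pass to a limit that still consists of discrete distributions. The first step is a counting argument in the style of Erdős's construction of graphs of large girth [Erd59].

Throughout this subsection, $j\ge2$ and $n=n_j=4j^3$. For a family of $n$-element sets, consider the condition
$$\text{any } s \text{ sets of the family cover at least }(n-j)s\text{ points.}\tag{$E_s$}$$
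Condition $(E_2)$ says that two sets share at most $2j$ points. Their uniform distributions then have overlap at most $1/(2j^2)$.

**Lemma 5.** For every $N\ge2$ there is a finite family $\mathcal H_N$ of $n$-element sets that satisfies $(E_s)$ for all $s\le N$, and for which $\{U_A:A\in\mathcal H_N\}$ is $j$-hard.

*Proof.* Let $M$ be large and let $T=2j^2M^j$. Draw independent uniform words $v_1,\dots,v_T\in[M]^n$, and put $A_t=\{(i,v_t(i)):i\in[n]\}$.

Fix $s\le N$ indices and expose the $ns$ letters of their words one at a time. Each letter repeats a point already seen with conditional probability at most $s/M$. If the $s$ sets cover fewer than $(n-j)s$ points, there are at least $js+1$ repeats. So the probability that $(E_s)$ fails for some $s\le N$ is at most
$$\sum_{s\le N}T^s\,2^{ns}\Big(\frac sM\Big)^{js+1}=\frac1M\sum_{s\le N}(2j^2)^s\,2^{ns}s^{js+1}.$$
This is less than $1$ for large $M$. Fix words for which no failure occurs. By $(E_2)$, the sets $A_t$ are distinct.

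A sample of size $j$ from $U_{A_t}$ is obtained by choosing $j$ uniform coordinates, independently of $t$, and revealing the corresponding letters of $v_t$. Given the coordinates, there are at most $M^j$ possible samples. By Lemma 1, the output on each of them is within $1-1/j$ of fewer than $2j$ members. The success probability for uniform $t$ is thus at most $2jM^j/T=1/j$. ∎

We view a family of sets as a structure whose elements are its points and its sets. The language has a unary predicate for the sets and a binary incidence relation.

**Lemma 6.** For every $R$ there are families $\mathcal H\equiv_R\mathcal M$ of $n$-element sets, both satisfying $(E_2)$, such that:

- $\mathcal H$ is finite and its uniform distributions form a $j$-hard class;
- $\mathcal M$ is countable, and its sets $A$ contain pairwise disjoint *cores* $C_A\subseteq A$ of size $n-j$.

*Proof.* Infinitely many of the families $\mathcal H_N$ lie in one $\equiv_R$-class. Let $\theta$ be a sentence defining that class, and let $\mathcal H$ be one of these families.

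Consider the theory consisting of $\theta$, a sentence saying that the structure is a family of $n$-element sets, and the sentences $(E_s)$ for all $s$. Every finite part of this theory holds in some $\mathcal H_N$. So it has a countable model $\mathcal M$, and $\mathcal M\equiv_R\mathcal H$.

List each set of $\mathcal M$ exactly $n-j$ times. The conditions $(E_s)$ give Hall's condition for this list. Choose distinct representatives, and let $C_A$ consist of the representatives of the copies of $A$. ∎

Let $I=\{(k,j):k\ge1,\ j\ge2\}$, with rows indexed by $k$. For each $(k,j)$, fix families $\mathcal H_{k,j}$ and $\mathcal M_{k,j}$ from Lemma 6 with $R=(k+j)(n_j+1)$.

Given $z\in\{0,1\}^I$, *block $(k,j)$* consists of the $k$-dilutions of the distributions $U_A$. Here $A$ ranges over $\mathcal H_{k,j}$ if $z_{k,j}=1$, and over $\mathcal M_{k,j}$ if $z_{k,j}=0$. Let $\mathcal Q(z)$ be the union of all blocks. Its domain is the disjoint union of $\{0\}$ and the point sets of the chosen families. Let $\mathcal R(z)$ be defined in the same way from row $1$ alone.

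**Lemma 7.** If $z$ and $z'$ agree at all $(k,j)$ with $k+j\le r$, then each term of depth at most $r$ without free variables has the same value on $\mathcal Q(z)$ and $\mathcal Q(z')$. The same holds for $\mathcal R(z)$ and $\mathcal R(z')$.

*Proof.* A *matching* consists of a bijection between finite sets of members of the two classes and a bijection between finite sets of points. We require that the matched points include the supports of all matched members, and that all values $q(x)$ are preserved. Consider the game that starts from the matching $0\mapsto0$. In each round, Spoiler picks a member or a point on either side, and Duplicator must extend the matching to include it.

Duplicator can last for $r$ rounds by playing separately in each block. In a block where $z$ and $z'$ agree, she uses the identity. In any other block we have $k+j>r$, and she follows a winning Ehrenfeucht–Fraïssé strategy for $\mathcal H_{k,j}$ and $\mathcal M_{k,j}$. A point costs one move of that game. A member costs $n_j+1$ moves, one for its set and one for each point of the set. She therefore needs at most $r(n_j+1)\le R$ moves. Incidence is preserved and all sets in the block have $n_j$ points, so supports are mapped onto supports. The values $q(x)$ are preserved because they are determined by the block and by incidence.

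We now show, by induction on terms, that if Duplicator can continue from a matching for $s$ rounds, then terms of depth at most $s$ agree on matched arguments. For rules 1 and 2 this is immediate. For a supremum, each choice on either side has an answer on the other side, and by induction the two give the same value. For $\mathbb E_{x\sim q}$, the support of $q$ is already matched point by point with equal probabilities, so the two sums have the same summands. ∎

**Lemma 8.**

1. If every row of $z$ has finitely many ones, then $\mathcal Q(z)$ is 3-agnostically learnable.
2. If row $1$ has finitely many ones, then $m^{ag}_{\mathcal R(z)}(\epsilon,\delta)\le\lceil288\ln((K+2)/\delta)\rceil$, where $K$ is the total number of members of the blocks with $z_{1,j}=1$.

*Proof.* For part 1, fix $\eta>0$. Choose $j_0$ such that $1/(4j_0^2)\le\eta$ and such that $z_{k,j}=0$ whenever $k\le1/\eta$ and $j>j_0$. Form a class $\mathcal Q'$ as follows.

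- Replace all blocks with $k>1/\eta$ by the single distribution $\delta_0$.
- Keep the blocks with $k\le1/\eta$ and $j\le j_0$.
- In the remaining blocks, replace each $U_A$ by $U_{C_A}$ before diluting.

Since $TV(U_A,U_{C_A})=1/(4j^2)$, each member of $\mathcal Q(z)$ is within $\eta$ of a member of $\mathcal Q'$.

Consider a Yatracos set $\{x:p(x)>q(x)\}$ of $\mathcal Q'$ with $p\ne q$. If $p$ is of the first or second kind, this set has at most $n_{j_0}+1$ points. Otherwise the core $C$ of $p$ meets the support of no other member, so the set is $C$ or $C\cup\{0\}$.

A shattered set of size $n_{j_0}+4$ would have two nested subsets that avoid $0$ and have sizes $n_{j_0}+2$ and $n_{j_0}+3$. Both would be traces of cores, which is impossible because distinct cores are disjoint. Hence the VC-dimension is finite and $\mathcal Q'$ is 3-agnostically learnable. A learner for $\mathcal Q'$ with additive error $\eta$ has additive error at most $4\eta$ for $\mathcal Q(z)$.

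Part 2 is a majority vote over the cores. The details are in the appendix. ∎

*Proof of Theorem 1.* If row $k$ of $z$ has infinitely many ones, then $\mathcal Q(z)$ is unlearnable by Lemma 2, so it satisfies $\Phi_k$. By Lemmas 7 and 3, there is a $z$ with finitely many ones in each row such that $\mathcal Q(z)$ satisfies every $\Phi_k$. This class is 3-agnostically learnable by Lemma 8. This proves part 1. Since 3-agnostic learnability implies learnability, neither notion can be characterized.

For part 2, $\mathcal R(z)$ is totally unlearnable whenever row $1$ has infinitely many ones. Apply Lemma 3 with this single row, and then the second part of Lemma 8. ∎

### 4.2 Hard classes with only easy packings

The second construction is a tower of levels. Each level encodes all the levels below it, and a single sample point from a level reveals nothing about them. The encoding is Shamir's secret sharing with lines [Sha79]. The top level is a light atom that names the distribution, a device also used in [BBKL23].

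Fix $j\ge2$, and in this subsection let $n=2j^3$. Let $T_0$ be a set of $4j^2$ *roots*. For $i=1,\dots,n-1$, choose a prime $p_i\ge2j|T_{i-1}|$ and an injection $\lambda_i:T_{i-1}\to\mathbb F_{p_i}$, and put $T_i=T_{i-1}\times\mathbb F_{p_i}$.

Level $i$ has its own copy of the plane $\mathbb F_{p_i}^2$. To $u_i=(u_{i-1},g_i)\in T_i$ we associate the line
$$L(u_i)=\{(x,\ \lambda_i(u_{i-1})x+g_i):x\in\mathbb F_{p_i}\}.$$
Distinct elements of $T_i$ have distinct lines, and these meet in at most one point.

Each $u\in T_{n-1}$ has prefixes $u_0,\dots,u_{n-1}=u$. Give it a new point $a_u$ of its own, and define
$$q_u=\frac1n\Big(\sum_{i=1}^{n-1}U_{L(u_i)}+\delta_{a_u}\Big),\qquad B_j=\{q_u:u\in T_{n-1}\}.$$
Members with the same prefix $u_i$ agree on their first $i$ levels. Their distance is therefore at most $(n-i)/n$.

**Lemma 9.** $B_j$ is $j$-hard.

*Proof.* For uniform $u$, the variables $u_0,g_1,\dots,g_{n-1}$ are independent and uniform. Generate each of the $j$ sample points by choosing a uniform level in $[n]$ and then, below level $n$, a uniform abscissa. Level $n$ stands for the atom. These choices are independent of $u$. The probability that some level is repeated or equals $n$ is at most
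$$\frac{\binom j2+j}{n}\le\frac1{2j}.$$

Condition on levels and abscissas for which this does not happen. The ordinate observed at level $i$ is $\lambda_i(u_{i-1})x+g_i$. Given $u_0,g_1,\dots,g_{i-1}$, it is uniform. Going through the sampled levels in increasing order shows that the whole sample is independent of $u_0$.

Members with different roots have different lines at every level. Their overlap is thus at most $\max_i1/p_i\le1/(2j^2)$. By Lemma 1, the members within $1-1/j$ of the learner's output have fewer than $2j$ distinct roots. The true root is among them with conditional probability at most $2j/(4j^2)=1/(2j)$. In total, the success probability is at most $1/j$. ∎

Call a point $x$ *$\epsilon$-revealing* for a class $F$ if $\{q\in F:q(x)>0\}$ is nonempty and has diameter at most $\epsilon$.

**Lemma 10.** Let $F\subseteq B_j$ be $(\sigma,j)$-sparse, let $\epsilon\in(0,1)$, and put $\tau=\min\{\sigma,\epsilon\}$. Every member of $F$ gives mass at least $\tau/4$ to the $\epsilon$-revealing points for $F$.

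*Proof.* Fix $q_u\in F$ and let $h=\lfloor\tau n\rfloor$. The atom $a_u$ is revealing and has mass $1/n$. This settles the case $h=0$.

Let $h\ge1$, so that $h\ge\tau n/2$. Members with the same prefix in $T_{n-h}$ form a set of diameter at most $h/n\le\tau$. Sparsity gives $|F|\le j|T_{n-h}|$. For every level $i$ with $n-h<i<n$, it follows that
$$|F|\le j|T_{i-1}|\le p_i/2 .$$
So at least half of the $p_i$ points of $L(u_i)$ lie on no other level-$i$ line used by $F$. All members of $F$ that give mass to such a point have the prefix $u_i$, and hence the prefix $u_{n-h}$. The point is therefore revealing. These $h-1$ levels and the atom contribute mass at least $h/(2n)\ge\tau/4$. ∎

For each $(k,j)\in I$, place a copy of $B_j$ on its own set of nonzero points, and let $B_{k,j}$ be its $k$-dilution.

For $F\subseteq\bigcup_{k,j}B_{k,j}$ we use the following learner. If the sample contains an $\epsilon$-revealing point for $F$, it outputs a member of $F$ that gives that point positive mass. Otherwise it outputs $\delta_0$. In the first case its error on a target in $F$ is at most $\epsilon$.

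Suppose $F\cap B_{k,j}$ is $(\sigma,j)$-sparse. Dilution does not increase distances, so the undiluted class is also $(\sigma,j)$-sparse. Its revealing points are revealing for $F$, because no other block uses them. By Lemma 10, on $m$ samples from a target in $F\cap B_{k,j}$, the learner fails with probability at most
$$\exp\Big(-\frac{m\min\{\sigma,\epsilon\}}{4k}\Big).\tag{1}$$

*Proof of Theorem 2.* By Lemmas 9 and 2, the class $\bigcup_{j\in J}B_{k,j}$ is unlearnable for every $k$ and every infinite $J$. Lemma 4 gives $\sigma_k>0$ and a class $F_k\subseteq\bigcup_jB_{k,j}$ that satisfies $\Phi_k$, with each $F_k\cap B_{k,j}$ being $(\sigma_k,j)$-sparse. The union $F=\bigcup_kF_k$ satisfies every $\Phi_k$.

To see that $F$ is learnable, fix $\epsilon$ and use the learner above. A target in $F_k$ with $k\ge1/\epsilon$ is within $\epsilon$ of $\delta_0$, so the learner never fails on it. Only finitely many values of $k$ remain, and for these the bound (1) tends to $0$ uniformly as $m$ grows. This proves part 1.

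For part 2, use only $k=1$. The classes $\bigcup_{j\in J}B_{1,j}$ are totally unlearnable, so Lemma 4 applies to $\Phi$. By (1), the resulting class has sample complexity at most $\lceil4\ln(1/\delta)/\min\{\sigma_1,\epsilon\}\rceil$. ∎

*Proof of Theorem 3.* The class $\mathcal Q^*=\bigcup_jB_{1,j}$ is totally unlearnable by Lemmas 9 and 2. A $\sigma$-separated subclass is $(\sigma,1)$-sparse, and each of its $\sigma$-revealing points lies in the support of exactly one member. By Lemma 10, a sample of size $m$ misses these points with probability at most $e^{-m\sigma/4}$. ∎

Distinguishing just two distributions at distance $2\sigma$ requires $\Omega(1/\sigma)$ samples. The packings of $\mathcal Q^*$ are therefore, up to a constant factor, no harder than pairs. In particular, lower bound methods that avoid packings, such as those of [DW13], are sometimes indispensable.

### 4.3 Polynomial sample complexity

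A class is *polynomially learnable* if, for some $k$, we have $m_{\mathcal Q}(\epsilon,\delta)\le k(\epsilon\delta)^{-k}$ for all $\epsilon,\delta$. Lechner and Ben-David [LB23] asked whether this property has a qualitative characterization, and they excluded uniformly bounded finitary ones. The second parts of Theorems 1 and 2 immediately give more.

**Corollary 1.** Polynomial learnability is not characterized by a first-order criterion, in either the realizable or the 3-agnostic case. In the realizable case, it is not characterized by a criterion with sparse evidence either.

## 5 Sharpness of the impossibility results

The characterizations in this section simply evaluate sample complexity on finite subclasses. Their purpose is to show that the restrictions in Section 3 cannot be dropped. They rest on a compactness lemma of a familiar kind (see [ADDST24] for supervised learning), which we prove in the appendix.

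**Lemma 11.** For all $\mathcal Q\subseteq\Delta$ and $\epsilon,\delta\in(0,1)$, we have $m_{\mathcal Q}(\epsilon,\delta)=\sup m_F(\epsilon,\delta)$, where $F$ ranges over the finite subclasses of $\mathcal Q$. The same holds for $m^{ag}$.

**Theorem 4.**

1. There are first-order properties $\alpha_{a,b,c}$ such that a class is unlearnable exactly when it satisfies $\exists a\,\forall b\,\exists c\ \alpha_{a,b,c}$. On plain classes, the same is true for 3-agnostic learning.
2. For $\gamma\in(0,1/2)$, let $D_\gamma(\mathcal Q)$ be the supremum of those $d\ge1$ for which $\mathcal Q$ has a finite $\min\{\gamma,\frac1{6d}\}$-separated subclass $F$ with $m_F(\gamma,\frac16)\ge d$. Set $D_\gamma(\mathcal Q)=0$ if there is no such $d$. Then
$$m_{\mathcal Q}(2\gamma,\tfrac13)\le D_\gamma(\mathcal Q)\le m_{\mathcal Q}(\gamma,\tfrac16).$$
The class is learnable exactly when $D_\gamma(\mathcal Q)$ is finite for every $\gamma$.
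3. The failure of polynomial learnability is a countable conjunction of properties with finite evidence.

*Proof.* For part 1, let $\alpha_{a,b,c}$ say that some $q_1,\dots,q_c\in\mathcal Q$ have $m_{\{q_1,\dots,q_c\}}(\frac1{a+1},\frac1{a+1})>b$. The equivalence follows from Lemma 11.

It remains to see that this property is first-order. For each nonzero $v\in[0,1]^c$, the terms
$$\mathbb E_{x\sim q_i}\mathbf 1[(q_1(x),\dots,q_c(x))=v],\qquad i\le c,$$
determine the number of points whose vector of probabilities is $v$. Together they determine the tuple up to a bijection of the union of its supports. That determines its realizable sample complexity, since a learner gains nothing by placing mass outside this union. So the sample complexity is a term by rule 2. For finite supports, the bijection extends to a permutation of $\mathbb N$, and the argument applies to $m^{ag}$ as well.

In part 2, the upper bound is immediate. For the lower bound, suppose $m_{\mathcal Q}(2\gamma,\frac13)\ge d\ge1$. Let $G$ be a maximal $\sigma$-separated subclass, where $\sigma=\min\{\gamma,\frac1{6d}\}$. Each $q\in\mathcal Q$ is within $\sigma$ of some $g\in G$, and then $TV(q^{d-1},g^{d-1})\le\frac16$. A $(\gamma,\frac16)$-learner for $G$ with $d-1$ samples would thus be a $(2\gamma,\frac13)$-learner for $\mathcal Q$. Hence $m_G(\gamma,\frac16)\ge d$, and Lemma 11 gives a finite $F\subseteq G$ with the same lower bound.

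The last assertion of part 2 follows by confidence amplification. Repeat a $(2\gamma,\frac13)$-learner on independent samples, and select an output that is within $4\gamma$ of a majority of the outputs. Its error is at most $6\gamma$ with probability tending to $1$.

For part 3, the $k$-th property says that $m_{\mathcal Q}(\epsilon,\delta)>k(\epsilon\delta)^{-k}$ for some $\epsilon,\delta$. It has finite evidence by Lemma 11. ∎

Each part matches one of the negative results.

- Theorem 1 excludes the pattern $\forall\exists\forall$, and with it every shorter pattern. So $\exists\forall\exists$ is the unique shortest pattern of countable quantifiers that expresses unlearnability over first-order properties.
- Theorem 2 becomes false if $\sigma_b$ may depend on $c$. Separation of order $1/d$ suffices to certify sample complexity $d$, and Theorem 3 shows that no larger order suffices.
- Whether polynomial learnability has a finitary characterization depends on the formulas that are admitted. One exists if arbitrary properties with finite evidence are allowed. None exists if they must be first-order.

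Theorem 2 is also necessarily a statement about the realizable case. A 3-agnostic learner for a maximal $\sigma$-separated subclass is one for the whole class, with additional error $3\sigma$.

**Uncountable domains.** For Borel learners on the plane, Lemma 11 fails, and even unrestricted countable evidence is insufficient. This is a form of a classical phenomenon about mutually singular measures [MPW83], and we include it only for comparison.

For a real polynomial $f$, let $\mu_f$ be the law of $(x,f(x))$ with $x$ uniform in $[0,1]$. Countably many graphs have only countably many intersection points. So in every countable subclass, one sample identifies the target almost surely.

On the other hand, let $f$ have $m+1$ independent standard Gaussian coefficients. Given $m$ sample points, its conditional law has no atoms. For $\epsilon<1$, any output is within $\epsilon$ of at most $1/(1-\epsilon)$ of the mutually singular measures $\mu_f$. Every Borel learner therefore succeeds with probability $0$.

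## 6 Discussion

We have shown that the obstacles to characterizing discrete distribution learning go beyond the choice of scale and the size of certificates. A hard class can agree with an easy class on all first-order properties of any given depth. Its hardness can also be absent from all its packings at any given scale. In particular, certifying that $d$ samples are needed for constant accuracy can require members that lie within $O(1/d)$ of each other.

One natural format falls outside both theorems: "the class has a finite subclass with the first-order property $\alpha_{b,c}$", with no restriction on the size or separation of that subclass. The pseudo-cube condition for multiclass learning has this form. We do not know whether a criterion of this form characterizes distribution learning over $\mathbb N$.

## Appendix A: Proofs

*Proof of Lemma 1.* Let $P$ be any distribution. At every point $x$,
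$$\sum_i\min\{P(x),q_i(x)\}\le P(x)+\sum_{i<i'}\min\{q_i(x),q_{i'}(x)\}.$$
To see this, let $i^*$ maximize $q_i(x)$. The summand for $i^*$ is at most $P(x)$. Each other summand is at most $q_i(x)=\min\{q_i(x),q_{i^*}(x)\}$.

If $P$ had overlap at least $1/j$ with all $2j$ distributions, summing over $x$ would give $2\le1+j(2j-1)/(2j^2)<2$. ∎

*Proof of Lemma 2.* Given $\epsilon,\delta$ and $m$, choose $j\in J$ with $j\ge m$, $\ 1-1/j\ge\epsilon$ and $1/j<1-\delta$. An $(\epsilon,\delta)$-learner with $m$ samples would contradict the $j$-hardness of $H_j$. This proves the first assertion.

For the second, suppose a class containing the dilutions has a $(\frac1{4k},\frac12)$-learner with $m$ samples. Choose $j\in J$ with $j\ge\max\{m,3\}$. Given a sample from $q\in H_j$, replace each point independently by $0$ with probability $1-1/k$, and run the learner. Return the $q'\in H_j$ whose dilution is nearest to its output.

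With probability at least $1/2$, the dilutions of $q$ and $q'$ are within $1/(2k)$ of each other. In that case $TV(q,q')\le1/2\le1-1/j$. This contradicts $j$-hardness. ∎

*Proof of Lemma 8, part 2.* For $q\in\mathcal R(z)$, let $V_q$ be its support if $q$ is one of the $K$ members of the blocks with $z_{1,j}=1$. Otherwise let $V_q$ be its core. Since $j\ge2$, we have $q(V_q)\ge15/16$. By $(E_2)$, each member gives mass at most $1/8$ to the support of any other member.

The learner outputs a member $q$ for which $V_q$ contains more than half of the sample. If there is none, it outputs an arbitrary distribution.

Let $p$ be the data distribution. If all members are at distance at least $1/3$ from $p$, every output meets the 3-agnostic guarantee. Otherwise some member $q$ has $TV(p,q)<1/3$. Distinct members are at distance at least $7/8$, so $q$ is the nearest member to $p$. Moreover:

- $p(V_q)>\frac{15}{16}-\frac13>\frac12+\frac1{24}$;
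- for each $q'\ne q$ among the $K$ exceptional members, $p(V_{q'})<\frac18+\frac13=\frac12-\frac1{24}$;
- the union of the cores of all members other than $q$ has $p$-mass less than $\frac1{16}+\frac13<\frac12-\frac1{24}$.

Apply Hoeffding's inequality to these at most $K+2$ sets. With $m$ samples, the learner outputs $q$ except with probability at most $(K+2)e^{-m/288}$. ∎

*Proof of Lemma 11.* A learner for $\mathcal Q$ is a learner for each subclass, in both models. Conversely, suppose $m$ samples suffice for every finite subclass.

Let $\mathcal K=\{a\in[0,1]^{\mathbb N}:\sum_xa(x)\le1\}$. This set is compact in the product topology. For $p\in\Delta$, put
$$\ell(a,p)=\sum_x(p(x)-a(x))_+.$$
The summands are bounded by the summable function $p$, so $\ell$ is continuous in $a$. For $a\in\Delta$ it equals $TV(a,p)$.

On the compact space of maps $\mathcal A:\mathbb N^m\to\mathcal K$, impose the constraints
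$$\sum_Sp^m(S)\,\mathbf 1\big[\ell(\mathcal A(S),p)>3\,TV(p,q)+\epsilon\big]\le\delta .$$
In the realizable case, take all pairs with $p=q\in\mathcal Q$. In the agnostic case, take all $p\in\Delta$ and $q\in\mathcal Q$. The left side is lower semicontinuous in $\mathcal A$, so each constraint defines a closed set. Finitely many constraints involve only a finite subclass, so they can be met simultaneously. By compactness, one map $\mathcal A$ meets all of them.

Add the missing mass of each $\mathcal A(S)$ to the point $0$. This does not increase $\ell$, and it yields a learner with values in $\Delta$. In the agnostic case, let $TV(p,q)$ decrease to its infimum over $q\in\mathcal Q$. The failure events then increase to the event in Definition 1, which therefore has probability at most $\delta$. ∎

## References

- [ABCH97] N. Alon, S. Ben-David, N. Cesa-Bianchi, D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM*, 1997.
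- [ADDST24] J. Asilis, S. Devic, S. Dughmi, V. Sharan, S.-H. Teng. Transductive learning is compact. *NeurIPS*, 2024.
- [BBKL23] S. Ben-David, A. Bie, G. Kamath, T. Lechner. Distribution learnability and robustness. *NeurIPS*, 2023.
- [BCDMY22] N. Brukhim, D. Carmon, I. Dinur, S. Moran, A. Yehudayoff. A characterization of multiclass learnability. *FOCS*, 2022.
- [BEHW89] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.
- [BHMSY19] S. Ben-David, P. Hrubeš, S. Moran, A. Shpilka, A. Yehudayoff. Learnability can be undecidable. *Nature Machine Intelligence*, 2019.
- [Dia16] I. Diakonikolas. Learning structured distributions. In *Handbook of Big Data*, 2016.
- [DL01] L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- [DW13] J. Duchi, M. Wainwright. Distance-based and continuum Fano inequalities with applications to statistical estimation. arXiv:1311.2669, 2013.
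- [Erd59] P. Erdős. Graph theory and probability. *Canad. J. Math.*, 1959.
- [Hal48] M. Hall, Jr. Distinct representatives of subsets. *Bull. Amer. Math. Soc.*, 1948.
- [HMPSW26] S. Hanneke, F. Mansouri, A. F. Pour, A. Shaeiri, K. Wang. PAC learning with multiple correct answers. arXiv:2611.05133, 2026.
- [Kec95] A. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.
- [LB23] T. Lechner, S. Ben-David. Impossibility of characterizing distribution learning – a simple solution to a long-standing problem. arXiv:2304.08712, 2023. Conference version: Inherent limitations of dimensions for characterizing learnability of distribution classes. *COLT*, PMLR 247, 2024.
- [LB26] T. Lechner, S. Ben-David. No scale sensitive dimension for distribution learning. *ALT*, PMLR 313, 2026.
- [Lib04] L. Libkin. *Elements of Finite Model Theory*. Springer, 2004.
- [MPW83] R. D. Mauldin, D. Preiss, H. von Weizsäcker. Orthogonal transition kernels. *Ann. Probab.*, 1983.
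- [Sha79] A. Shamir. How to share a secret. *Comm. ACM*, 1979.
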